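\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\BZ}{\mathrm{Bz}}
\newcommand{\PGI}{\mathrm{PGI}}
\newcommand{\Shift}{\mathrm{S}}
\newcommand{\J}{\mathrm{Jo}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\W}{\mathfrak{W}}

\begin{document}

\title{The cost of local monotonicity, one coalition at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  In \cite{FK} Freixas and Kurz showed that a convex combination of the raw Banzhaf and Public Good
  indices can be locally monotonic on all weighted games with $n\ge 4$ players only if the Banzhaf
  index has coefficient at least $\frac{n-3}{n-1}$. They gave similar bounds for strong, proper and
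  constant-sum weighted games, and for combinations involving the raw Shift, Johnston and
  Deegan-Packel indices.

  We derive all the lower bounds that they state for general $n$ from two families of games, by
  recording what changes when one winning coalition is made losing. No power index has to be
  evaluated. The same record gives the exact cost on weighted games for the Banzhaf and Public Good
  indices, as conjectured in \cite{FK}, and for the Johnston and Deegan-Packel indices.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
A power index is locally monotonic if, within each weighted game, it never ranks a player below one
of smaller or equal weight. The indices of Banzhaf \cite{Banzhaf} and Johnston \cite{Johnston} have
this property. The Public Good index \cite{Holler}, the Deegan-Packel index \cite{DP} and their shift
variants \cite{AF,AFM} do not. Freixas and Kurz \cite{FK} asked how much of an index of the first
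kind has to be mixed into an index of the second kind to repair the defect. They called this
proportion the cost of local monotonicity. Their main result is that, for the raw indices, the cost
tends to $1$ with the number $n$ of players, at explicit rates. These rates are collected in
Theorem~\ref{thm_main} below.

The proof in \cite[Section~6]{FK}, which is the only one we know of, evaluates the indices on five
parametric families of games.\footnote{Numbers of sections and statements refer to the arXiv version
of \cite{FK}.} Two of the evaluations lead to sums of products of binomial coefficients, and the
bound for the Deegan-Packel index needs an identity between such sums. A sixth family is proposed,
without the computation, for the Shift Deegan-Packel index.

However, only the difference between two players matters, and this difference is zero in a game that
treats them alike. So it is enough to follow the changes from such a game. For example, start with
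the game in which a coalition wins if it has at least two members, and declare $\{1\}$ winning too.
Player~$1$ becomes decisive once more, and everybody else once less. Player~$1$ trades $n-1$ minimal
winning coalitions for a single one, and everybody else loses one. If the Banzhaf index has
coefficient $\alpha$ and the Public Good index has coefficient $1-\alpha$, the lead of player~$1$ is
therefore $2\alpha-(n-3)(1-\alpha)$. Hence local monotonicity forces $\alpha\ge\frac{n-3}{n-1}$.

This game is the one used in \cite[Lemma~8]{FK}, where the direct count is short as well. The main
saving comes from the fact that the same step, made once in general, replaces the other evaluations
too. Two families of games suffice, and the binomial sums disappear. Moreover, whenever one player
dominates another, a sequence of such steps makes the two equivalent. So the argument also yields
upper bounds. For the Public Good and the Deegan-Packel index they match the lower bounds. This proves
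\cite[Conjecture~1]{FK} and replaces the integer linear programs by which these two costs were found
for small $n$.

Deleting one minimal winning coalition is a classical device. Its effect on the Banzhaf index goes
back at least to Dubey and Shapley \cite{DS}, and it underlies axiomatizations by Laruelle and
Valenciano \cite{LV} and by Malawski \cite{Malawski}. Our first family of games is a common
generalization of the games in \cite[Lemmas~8 and~16]{FK}.

Section~\ref{sec_notation} contains the definitions and Section~\ref{sec_deleting} the deletion step.
The theorem of Freixas and Kurz is proved in Section~\ref{sec_lower}. The upper bounds, which are not
needed for that proof, follow in Section~\ref{sec_exact}, and Section~\ref{sec_conclusion} says what
remains undetermined.

\section{Games, indices and the cost of local monotonicity}
\label{sec_notation}

\noindent
Let $N=\{1,\dots,n\}$. We write $S+h$ for $S\cup\{h\}$ and $S-h$ for $S\setminus\{h\}$. A
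\emph{simple game} divides the coalitions $S\subseteq N$ into winning and losing ones, so that $N$
wins, $\emptyset$ loses, and supersets of winning coalitions win. It is \emph{proper} if no two
complementary coalitions both win, \emph{strong} if no two both lose, and \emph{constant-sum} if it is
proper and strong. In the \emph{weighted game} $[q;w_1,\dots,w_n]$, with $w_h\ge0$, a coalition wins
when its total weight is at least $q$. The class of weighted games is $\W$, and $\W^p$, $\W^s$, $\W^c$
are its proper, strong and constant-sum parts.

Player $i$ \emph{dominates} player $j$, written $i\sqsupset j$, if replacing $j$ by $i$ never turns a
winning coalition without $i$ into a losing one. In a weighted game this holds whenever $w_i\ge w_j$.
A member $h$ of a winning coalition $S$ is \emph{decisive} in $S$ if $S-h$ loses. A winning coalition
is \emph{minimal winning} if all its members are decisive. It is \emph{shift-minimal} if, in addition,
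it loses whenever a member is replaced by a strictly dominated outsider.

\begin{definition}
  The Banzhaf index $\BZ_i$ counts the coalitions in which $i$ is decisive. The Public Good index
  $\PGI_i$ counts the minimal winning coalitions containing $i$, and the Shift index $\Shift_i$ the
  shift-minimal ones. Counting a coalition with $d$ decisive members as $1/d$ instead of $1$ gives
  the Johnston index $\J_i$, the Deegan-Packel index $\DP_i$ and the Shift Deegan-Packel index
  $\SDP_i$, respectively.
\end{definition}

As in \cite{FK}, all indices are raw, i.e., not normalized. An index $P$ is \emph{locally monotonic}
on a class of weighted games if $i\sqsupset j$ implies $P_i\ge P_j$ in each of them.

\begin{definition}[\cite{FK}]
  Let $\mathcal{P}$ be a list of indices starting with $\BZ$ or $\J$, and let
  $\mathfrak{G}\subseteq\W$. The cost of local monotonicity $c_{\mathcal{P}}(n,\mathfrak{G})$ is the
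  infimum of the $\beta\in[0,1]$ such that every convex combination of $\mathcal{P}$ with first
  coefficient at least $\beta$ is locally monotonic on the games in $\mathfrak{G}$ with at most $n$
  players.
\end{definition}

Enlarging $\mathfrak{G}$ or extending $\mathcal{P}$ cannot lower the cost. For two distinct players
$i\sqsupset j$ we call $\Delta P=P_i-P_j$ the \emph{gap} of $P$. Suppose that an $n$-player game in
$\mathfrak{G}$ has $\Delta P=x$ and $\Delta Q\le -y$, where $x+y>0$. Local monotonicity of
$\alpha P+(1-\alpha)Q$ requires $\alpha x\ge(1-\alpha)y$, so
\begin{equation}
  \label{eq_cost}
  c_{(P,Q)}(n,\mathfrak{G})\ge \frac{y}{x+y}=1-\frac{x}{x+y}.
\end{equation}

\section{Deleting one winning coalition}
\label{sec_deleting}

\noindent
Fix a simple game $v$ and two distinct players $i\sqsupset j$.

\begin{definition}
  A winning coalition $H$ is \emph{unmatched} if $i\in H$, $j\notin H$, and $H-i+j$ is losing.
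\end{definition}

If no coalition is unmatched, then exchanging $i$ and $j$ preserves the game, and all gaps vanish.
Otherwise let $H$ be inclusion-minimal among the unmatched coalitions. Then $H$ is minimal winning:
$H-i$ lies in the losing coalition $H-i+j$, and a winning $H-h$ with $h\ne i$ would be unmatched. So
we may \emph{delete} $H$, i.e., declare it losing, and obtain a simple game $u$. In $u$ we still have
$i\sqsupset j$, and the unmatched coalitions are those of $v$ other than $H$.

\begin{lemma}
  \label{lemma_step}
  Let $k=|H|$, and let $p$ be the number of players $h\notin H+j$ such that $H+h$ is minimal winning
  in $u$. The gaps of $\BZ$, $\PGI$, $\DP$ and $\J$ in $v$ exceed those in $u$ by
  $$
    2,\qquad 1-p,\qquad \frac1k-\frac{p}{k+1},\qquad\text{and at least}\quad
    \frac2k+\frac{p}{k(k+1)},
  $$
  respectively. The last bound is attained if $H+h$ is minimal winning in $u$ for all $h\notin H$.
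\end{lemma}
\begin{proof}
  Pass from $u$ to $v$. All members of $H$ become decisive in $H$. Each $h\notin H$ ceases to be
  decisive in $H+h$. There is no other change in who is decisive where. Hence the contributions to
  the gaps change as follows, where $h\notin H+j$:
  $$
    \renewcommand{\arraystretch}{1.3}
    \begin{array}{l|cccc}
      \text{coalition} & \BZ & \PGI & \DP & \J\\ \hline
      H & 1 & 1 & \frac1k & \frac1k\\
      H+j & 1 & 0 & 0 & \ge\frac1k\\
      H+h\text{, minimal winning in }u & 0 & -1 & -\frac1{k+1} & \frac1k-\frac1{k+1}\\
      H+h\text{, otherwise} & 0 & 0 & 0 & \ge 0
    \end{array}
  $$
  In the second row both $i$ and $j$ are decisive in $u$, so their shares cancel, while in $v$ player
  $i$ is one of at most $k$ decisive members. In the last two rows $j$ is absent and the number of
  decisive members drops by one. The third row occurs $p$ times, and summing gives the four values.
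  Under the final hypothesis the last row does not occur, and $H+j$ has exactly $k$ decisive members
  in $v$.
\end{proof}

Deleting all unmatched coalitions in turn, we see that \emph{each of these four gaps is the sum of
the amounts in Lemma~\ref{lemma_step} over all deletions}. In particular $\Delta\BZ=2m$, where $m$ is
the number of unmatched coalitions. For the two shift indices it will be enough to look at weights.

\begin{lemma}
  \label{lemma_weights}
  Let $v=[q;w_1,\dots,w_n]$ have positive integer entries and $w_i=w_j+1$.
  \begin{enumerate}
    \item The unmatched coalitions are those of weight $q$ that contain $i$ but not $j$.
    \item Every coalition of weight $q$ is shift-minimal.
    \item If $m\ge1$, every shift-minimal coalition containing $i$ but not $j$ is unmatched.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Replacing $i$ by $j$ lowers the weight by one, which gives (1). Removing a player, or replacing one
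  by a strictly dominated player, lowers the weight, which gives (2). If $m\ge1$, then $i$ strictly
  dominates $j$, which gives (3).
\end{proof}

\section{Lower bounds for the cost of local monotonicity}
\label{sec_lower}

\noindent
The following theorem contains all lower bounds on the cost that are stated for general $n$ in
\cite{FK}; for $n\le3$ they are trivial. In place of (3), that paper asserts an exponential rate with
unspecified constants for $\Shift$ and indicates convergence to $1$ for $\SDP$.

\begin{theorem}[Freixas and Kurz]
  \label{thm_main}
  For $n\ge4$ and $Q\in\{\PGI,\Shift\}$ we have
  \begin{enumerate}
    \item $c_{(\BZ,Q)}(n,\W^s)\ge\frac{n-3}{n-1}$;
    \item $c_{(\J,\DP)}(n,\W^s)\ge 1-\frac{2(3n-2)}{n^2}$;
    \item $c_{(\BZ,\Shift)}(n,\W^s)\ge 1-2^{4-n/3}$ and $c_{(\J,\SDP)}(n,\W^s)\ge 1-2^{4-n/3}$;
    \item $c_{(\BZ,Q)}(n,\W^p)\ge\frac{n-4}{n-2}$ and $c_{(\BZ,Q)}(n,\W^c)\ge\frac{n-5}{n-1}$.
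  \end{enumerate}
  In particular, all these bounds hold for $\W$.
\end{theorem}
\begin{proof}
  We always take $i=1$ and $j=n$. For $1\le k<n$ let
  $$
    v_{n,k}=\big[k(k+1);\overbrace{k+1,\dots,k+1}^{k\text{ times}},
    \overbrace{k,\dots,k}^{n-k\text{ times}}\big].
  $$
  Its winning coalitions are $H=\{1,\dots,k\}$ and all coalitions with more than $k$ members. So it
  is strong for $n\ge2k+1$, and only $H$ is unmatched. After the deletion of $H$ all coalitions of
  size $k+1$ are minimal winning. Lemma~\ref{lemma_step} with $p=n-k-1$ gives
  $$
    \Delta\BZ=2,\qquad \Delta\PGI=1-p,\qquad \Delta\DP=\frac1k-\frac{p}{k+1},\qquad
    \Delta\J=\frac{n+k+1}{k(k+1)}.
  $$
  Player $j$ lies in $B=\binom{p}{k}$ subsets of $N\setminus H$ of size $k+1$, and their weight equals
  the quota. Since coalitions containing both $i$ and $j$ cancel, Lemma~\ref{lemma_weights} gives
  $$
    \Delta\Shift\le 1-B,\qquad \Delta\SDP\le\frac1k-\frac{B}{k+1}.
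  $$
  Parts (1)--(3) now follow from \eqref{eq_cost} by choosing $k$.

  (1) For $k=1$ we have $\Delta\BZ=2$ and $\Delta Q\le 3-n$.

  (2) For $(\J,\DP)$ the bound \eqref{eq_cost} equals
  \begin{equation}
    \label{eq_gamma}
    \gamma(n,k):=1-\frac{n+k+1}{(k+1)(n-k)}.
  \end{equation}
  For $k=\lfloor\frac{n-1}{2}\rfloor$ the numerator is at most $\frac{3n+1}{2}$ and the denominator
  is at least $\frac{n(n+2)}{4}$. So the fraction is at most
  $\frac{2(3n+1)}{n(n+2)}\le\frac{2(3n-2)}{n^2}$.

  (3) For $k=\lfloor\frac{n-1}{3}\rfloor$ we have $B\ge\binom{2k}{k}\ge2^k\ge 2^{n/3-1}$ and
  $n+k+1\le 8k$. The two bounds from \eqref{eq_cost} are $1-\frac{2}{B+1}$ and
  $1-\frac{n+k+1}{n+kB}$. Both are at least $1-\frac{8}{B}\ge 1-2^{4-n/3}$.

  (4) Consider the $n$-player game $[a+2;2,a,1,\dots,1]$ with $a=n-2$ or $a=n-3$. With $q=a+2$, its
  total weight is $2q-2$ or $2q-1$, so it is proper or constant-sum, respectively. We may assume
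  $a\ge3$, since otherwise the claimed bound is not positive. By Lemma~\ref{lemma_weights} the
  unmatched coalitions are $\{1,2\}$ and, in the second case only, $N\setminus\{2,n\}$. Thus $m=1$ or
  $m=2$, respectively, and $\Delta\BZ=2m$. For $3\le h\le n-1$, the coalition $\{1,2,h\}$ becomes
  minimal winning when $\{1,2\}$ is deleted, and $\{2,h,n\}$ has weight $q$. So
  Lemmas~\ref{lemma_step} and~\ref{lemma_weights} give $\Delta Q\le m-(n-3)$ for both choices of $Q$,
  and \eqref{eq_cost} yields the bound $\frac{n-3-m}{n-3+m}$.
\end{proof}

\begin{corollary}[Freixas and Kurz]
  All costs in Theorem~\ref{thm_main} tend to $1$ as $n\to\infty$, also after enlarging the class to
  $\W$ or extending the list of indices. Among the convex combinations of $\BZ$, $\PGI$ and $\Shift$,
  only $\BZ$ is locally monotonic on all weighted games.
\end{corollary}
\begin{proof}
  The first claim is immediate. The Banzhaf index is locally monotonic since $\Delta\BZ=2m\ge0$. If
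  its coefficient is $\alpha<1$, the gap of the combination in $v_{n,1}$ is at most
  $2\alpha-(n-3)(1-\alpha)$, which is negative for large $n$.
\end{proof}

\section{Exact values and upper bounds for the cost of local monotonicity}
\label{sec_exact}

\noindent
Every deletion satisfies $p\le n-k-1$, with equality in $v_{n,k}$. This explains why these games are
extremal. The statement about $\W$ in part (1) below is \cite[Conjecture~1]{FK}.

\begin{theorem}
  \label{thm_exact}
  For $n\ge2$, and with $\gamma$ as in \eqref{eq_gamma}, we have
  \begin{enumerate}
    \item $c_{(\BZ,\PGI)}(n,\W)=c_{(\BZ,\PGI)}(n,\W^s)=\max\big(0,\frac{n-3}{n-1}\big)$;
    \item $c_{(\BZ,\PGI)}(n,\W^p)=\max\big(0,\frac{n-4}{n-2}\big)$, provided that $n\ge3$;
    \item $c_{(\BZ,\PGI)}(n,\W^c)=\max\big(0,\frac{n-5}{n-1}\big)$;
    \item $c_{(\J,\DP)}(n,\W)=\max\big(0,\gamma(n,1),\dots,\gamma(n,n-1)\big)$.
  \end{enumerate}
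\end{theorem}
\begin{proof}
  The lower bounds were obtained in the proof of Theorem~\ref{thm_main}. The number
  $\gamma(n,k)=\frac{k}{k+1}-\frac{2k+1}{(k+1)(n-k)}$ increases with $n$, and no right-hand side
  decreases with $n$. So for the upper bounds it suffices to consider a game $v$ with exactly $n$
  players, a pair $i\sqsupset j$, and its $m$ unmatched coalitions.

  For (1)--(3), first suppose that $v$ is proper and $\{i\}$ wins. Then $\{i\}$ is the only minimal
  winning coalition, so both gaps are non-negative. Excluding this case, we show that
  $-\Delta\PGI\le\lambda m$, where $\lambda$ is $n-3$, $n-4$ and $\frac{n-5}{2}$, respectively. As
  $\Delta\BZ=2m$, the gap of $\alpha\BZ+(1-\alpha)\PGI$ is then non-negative for all
  $\alpha\in[0,1]$ if $\lambda\le0$, and for $\frac{\lambda}{\lambda+2}\le\alpha\le1$ otherwise, as
  required.

  (1) The deletion of $H$ contributes $p-1\le n-2-|H|\le n-3$ to $-\Delta\PGI$.

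  (2) Here $\{i\}$ loses, so $|H|\ge2$ and the contribution is at most $n-4$.

  (3) If $H$ is unmatched, then so is $H^*=N\setminus(H-i+j)$, because $v$ is constant-sum. We have
  $H^{**}=H$, $H\cap H^*=\{i\}$ and $|H|+|H^*|=n$. Since $\{i\}$ loses, the unmatched coalitions form
  $m/2$ pairs. The estimate $p-1\le n-2-|H|$ bounds the contribution of a pair by $n-4$, and we have
  to save one unit.

  Delete the unmatched coalitions in increasing order of $\sum_{h\in H}2^h$, an order which respects
  inclusion. Given a pair, choose $g\in H-i$ and $h\in H^*-i$, with the names arranged so that $g<h$.
  If $H-g+h$ wins in $v$, it still wins just after the deletion of $H$, by the choice of the order.
  Then $H+h$ is not minimal winning at that step. Otherwise the complement of $H-g+h$ wins in $v$.
  Replacing $j$ by $i$ in this complement, we see that $H^*-h+g$ wins and is not unmatched. It is
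  never deleted, so $H^*+g$ is never minimal winning. In both cases one unit is saved.

  (4) By Lemma~\ref{lemma_step}, a deletion contributes at least
  $$
    \alpha\Big(\frac2k+\frac{p}{k(k+1)}\Big)+(1-\alpha)\Big(\frac1k-\frac{p}{k+1}\Big)
    =\frac{p+1}{k}\,\big(\alpha-\gamma(k+p+1,k)\big)
  $$
  to the gap of $\alpha\J+(1-\alpha)\DP$, for $\alpha\in[0,1]$. Since $k+p+1\le n$, this is
  non-negative whenever $\alpha\ge\gamma(n,k)$.
\end{proof}

For $n=5,\dots,10$, part (4) gives $\frac18$, $\frac14$, $\frac13$, $\frac25$, $\frac{11}{24}$,
$\frac12$. The first four values agree with those computed in \cite[Lemma~15]{FK}, where the lower
bounds $\frac{11}{25}$ and $\frac12$ are given for the last two.

The base of the exponential in Theorem~\ref{thm_main}(3) was not optimized. The next proposition
shows that $1-c_{(\BZ,\Shift)}(n,\W)$ has exact order $\sqrt{n}\,2^{-n}$. So no construction,
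including that of \cite[Lemma~10]{FK}, beats the game in its proof by more than a constant factor.
That game is modeled on examples in \cite[Lemma~9]{FK}. We use Sperner's theorem \cite{Sperner}: a
family of subsets of an $r$-element set, none of which contains another, has at most
$b_r=\binom{r}{\lfloor r/2\rfloor}$ members.

\begin{proposition}
  For $n\ge4$ we have
  $$
    1-\frac{2}{b_{n-3}+1}\le c_{(\BZ,\Shift)}(n,\W^s)\le c_{(\BZ,\Shift)}(n,\W)\le
    1-\frac{2}{b_{n-2}+2}.
  $$
\end{proposition}
\begin{proof}
  Let $s=\lceil\frac{n-3}{2}\rceil$, and take $i=1$, $j=n$ in the $n$-player game
  $$
    [4s;2s+1,2s-1,2,\dots,2,2s].
  $$
  Its total weight is at least $8s$, so it is strong. By Lemma~\ref{lemma_weights} and parity, only
  $\{1,2\}$ is unmatched. Player $n$ together with any $s$ of the players $3,\dots,n-1$ has weight
  $4s$. Hence $\Delta\BZ=2$ and $\Delta\Shift\le1-b_{n-3}$, and \eqref{eq_cost} gives the lower bound.

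  In any weighted game with at most $n$ players and $i\sqsupset j$, either all gaps vanish or
  $\Delta\BZ\ge2$. By Sperner's theorem at most $b_{n-2}$ minimal winning coalitions contain $j$ but
  not $i$. So $\Delta\Shift\ge-b_{n-2}$, which gives the upper bound.
\end{proof}

\section{Conclusion}
\label{sec_conclusion}

\noindent
Local monotonicity is expensive because one additional winning coalition raises the Banzhaf gap by
only $2$, while it can lower the Public Good gap by $n-3$. Since no single step does worse, this also
determines the cost, and the same holds for the Johnston and Deegan-Packel indices.

For the two shift indices we have bounds but no exact formula. In particular, we have not reproved
the exact values and the polyhedra of admissible coefficients that Freixas and Kurz computed for
combinations involving a shift index and few players. Deleting one coalition can change which players
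are equivalent, and with it the shift-minimality of many other coalitions. An exact formula in these
cases would have to control this effect.

\end{document}
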